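# A REPRESENTATION THEOREM FOR OPERATORS OF TYPE ql

Claude

*Autonomous unpublished manuscript*

**Abstract**

An operator is of type ql if it maps every segment into the segment joining the images of its endpoints. We determine all such operators on an arbitrary convex subset of a real linear space, with no assumption on dimension, interior points, continuity or injectivity. They are the compatible lexicographic combinations, along a chain of flats, of linear-fractional maps and quasi-affine maps into lines. For finite-dimensional domains we describe the ranges, extending a planar theorem of Kubiś, Morawiec and Zürcher. It follows that a ql kernel of a variational-like inequality, wherever its range is not collinear, is affine in the first variable if it is defined on the whole space, and is affine up to a positive factor if it is continuous on segments.

2020 *Mathematics subject classification*: primary 52A01; secondary 26B25, 47J20.

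*Keywords and phrases*: operator of type ql, betweenness-preserving map, linear-fractional map, variational-like inequality.

## 1. Introduction and preliminaries

In a variational-like inequality, a problem going back to Parida *et al.* [11], a kernel $\eta(y,x)$ takes the place of the displacement $y-x$. Given a convex subset $K$ of a real Banach space $X$, a mapping $T:K\to 2^{X^*}$ with nonempty values and $\eta:K\times K\to X$, one looks for $x\in K$ with

$$\sup_{x^*\in T(x)}\langle x^*,\eta(y,x)\rangle\ge 0\quad\text{for all }y\in K.\tag{1.1}$$

Kernels $\eta(y,x)=a(y)-a(x)$ give the general variational inequalities of Noor [9].

Existence theorems for (1.1) traditionally assume that $\eta$ is affine in $y$. László [7] proposed a wider class, the operators of type ql, and Inoan [5] proved an existence theorem for kernels in this class.

**Definition 1.1** [7]. Let $U,W$ be real linear spaces and $C\subset U$ nonempty and convex. An operator $f:C\to W$ is of *type ql* if $f([x,y])\subset[f(x),f(y)]$ for all $x,y\in C$.

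Equivalently, preimages of convex sets are convex. Thus these operators are exactly the changes of variable that preserve quasiconvexity. The scope of the results in [5, 7] depends on which operators have this property, and the purpose of this paper is to find all of them.

Under extra assumptions the answer is a form of the fundamental theorem of projective geometry. Injective interval-preserving maps on convex sets with interior points in $\mathbb R^n$, $n\ge2$, are linear-fractional (see [1]). Páles [10] obtained the same conclusion in any dimension for maps with noncollinear range that carry open segments onto open segments. Noor and Yang [8, Theorem 8] consider collinearity-preserving maps on open convex subsets of $\mathbb R^n$ whose range is not contained in a plane.

The closest work is that of Kubiś, Morawiec and Zürcher [6]. They proved that a ql map from a convex *planar* set into the plane is a homography, or has its range in the union of a line and a point, or has a particular five-point range.

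Theorem 2.1 below gives a necessary and sufficient representation on every convex set, in every dimension. In particular it covers closed sets with empty interior, which are common as constraint sets. Theorem 2.6 extends the planar trichotomy to all finite dimensions and shows that the five-point configuration remains the only exceptional one. In Section 3 we return to (1.1).

We write $\operatorname{co}$, $\operatorname{aff}$ and $\operatorname{ri}$ for the convex hull, the affine hull and the relative interior. A set is *collinear* if its affine hull has dimension at most one. We identify $x\in U$ with $(x,1)\in U\times\mathbb R$, and for $S\subset U$ we put

$$\widehat S=\{tx\mid t>0,\ x\in S\}\subset U\times\mathbb R .$$

An operator $f$ on $C$ is extended to $\widehat C$ by $f(tx)=f(x)$. It is then of type ql if and only if $f(x+y)\in[f(x),f(y)]$ for all $x,y\in\widehat C$.

A real-valued function of type ql is called *quasi-affine*. This means that its sublevel sets and their complements are convex.

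An operator is *linear-fractional* on $C$ if it equals $A/\alpha$, where $A:U\times\mathbb R\to W$ and $\alpha:U\times\mathbb R\to\mathbb R$ are linear and $\alpha>0$ on $C$. In that case

$$f((1-t)x+ty)=\frac{(1-t)\alpha(x)f(x)+t\alpha(y)f(y)}{(1-t)\alpha(x)+t\alpha(y)}.\tag{1.2}$$

So $f$ is of type ql and has convex range. If $f(x)\ne f(y)$, then $f$ is injective on $[x,y]$ and determines the ratio $\alpha(y)/\alpha(x)$. Hence the denominator of a nonconstant linear-fractional operator is unique on $C$ up to a positive factor.

**Definition 1.2.** A set $D\subset C$, possibly empty, is a *flat* of $C$ if $D=C\cap\operatorname{aff}D$. A *layering* of $C$ is a total preorder $\preceq$ on $C$ such that $\{x\mid x\preceq y\}$ is a flat for every $y\in C$. Its equivalence classes are the *layers*.

Chains of subspaces play a similar role in the lexicographic representation of ordered vector spaces [4].

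Let $\Lambda$ be a layer. The points strictly below $\Lambda$ form a flat $D_\Lambda$, since the union of a chain of flats is a flat. Let

$$N_\Lambda=\operatorname{span}\widehat{D_\Lambda},\qquad \pi_\Lambda:U\times\mathbb R\to(U\times\mathbb R)/N_\Lambda,\qquad Q_\Lambda=\pi_\Lambda(\widehat{\operatorname{co}\Lambda}),$$

where $\pi_\Lambda$ is the quotient map. Geometrically, $\pi_\Lambda$ is the central projection from the lower layers. Since $D_\Lambda$ and $D_\Lambda\cup\Lambda$ are flats,

$$\widehat\Lambda+\widehat{D_\Lambda}\subset\widehat\Lambda .\tag{1.3}$$

The map $\pi_\Lambda$ has no zero on $\Lambda$ and vanishes on $(\operatorname{co}\Lambda)\setminus\Lambda$. So the convex cone $Q_\Lambda$ contains $0$ exactly when $\Lambda$ is not convex.

**Definition 1.3.** A map $\psi$ from a convex cone $Q$ into $W$ is *elementary* if it has one of the following forms:

(E1) $\psi=A/\alpha$, where $A$ and $\alpha$ are linear and $\alpha>0$ on $Q$;

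(E2) $\psi(q)=p+\varphi(q)e$, where $p,e\in W$, the function $\varphi:Q\to\mathbb R$ is quasi-affine, and $\varphi(tq)=\varphi(q)$ for $t>0$.

Three lemmas are needed. We also use repeatedly that a ql operator sends three collinear points to collinear points, because one of the three lies between the others.

**Lemma 1.4** [7, Theorem 3.2]. *If $f$ is of type ql on $C$, then $f(\operatorname{co}S)\subset\operatorname{co}f(S)$ for every $S\subset C$.*

The first case in the next proof is [6, Theorem 2.1] for a triangle. We include the argument for completeness.

**Lemma 1.5.** *Let $f$ be of type ql on a closed triangle $\Delta$. Then $f$ is linear-fractional on $\Delta$, or $f(\operatorname{ri}\Delta)$ is collinear.*

**Proof.** Let $x_1,x_2,x_3$ be the vertices and $e_i=f(x_i)$. By Lemma 1.4, $f(\Delta)\subset\Delta'=\operatorname{co}\{e_1,e_2,e_3\}$, so we may assume that the $e_i$ are not collinear.

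(i) Suppose that $f(d)\in\operatorname{ri}\Delta'$ for some $d$. Sides are mapped into sides, so $d\in\operatorname{ri}\Delta$. Multiplying barycentric coordinates by positive constants and renormalising is a linear-fractional bijection of a triangle. After such changes in $\Delta$ and $\Delta'$, we may assume that $\Delta=\Delta'$ and that $f$ fixes the vertices and the barycentre.

If two distinct lines each contain two fixed points and meet at $z\in\Delta$, then $z$ is fixed. Hence the midpoints of the sides are fixed.

Call a subtriangle *good* if its vertices and the midpoints of its sides are fixed. In a good triangle the medians meet the midlines at the points with barycentric coordinates $(\frac12,\frac14,\frac14)$, $(\frac14,\frac12,\frac14)$, $(\frac14,\frac14,\frac12)$, which are therefore fixed. The lines joining these points meet the sides in the six quarter points. Thus the four triangles cut out by the midlines are good.

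By induction, every point of $\Delta$ lies in arbitrarily small triangles with fixed vertices. Each of these is mapped into itself, so $f$ is the identity.

(ii) Suppose that $f(\Delta)$ lies in the boundary of $\Delta'$. We claim that it meets at most one open side. Otherwise, say, $f(p)\in(e_1,e_2)$ and $f(q)\in(e_1,e_3)$.

Choose $p'\in[x_1,x_2]$ with $p\in[x_3,p']$. Then $f(p')\in[e_1,e_2]$ and $f(p)\in[e_3,f(p')]$, so $f(p')=f(p)$. On $[x_3,p']$ the only possible values are therefore $e_3$ and $f(p)$. Likewise, there is $q'\in[x_1,x_3]$ such that the only values on $[x_2,q']$ are $e_2$ and $f(q)$. The two segments intersect, a contradiction.

So we may assume that $f(\Delta)\subset[e_1,e_2]\cup\{e_3\}$. Then $\operatorname{ri}\Delta$ is the disjoint union of the convex sets

$$G=\{x\in\operatorname{ri}\Delta\mid f(x)\in[e_1,e_2]\},\qquad H=\{x\in\operatorname{ri}\Delta\mid f(x)=e_3\}.$$

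If either is empty we are done. Otherwise there is a nonconstant affine function $h$ on $\operatorname{ri}\Delta$ with $h\le0$ on $G$ and $h\ge0$ on $H$. It vanishes at some $z\in\operatorname{ri}\Delta$. By preservation of collinearity, $f$ is constant on $G\cap L$ whenever the line $L$ meets $H$.

If $h(p)<0$, then for all $u\in G$ near $z$ the line through $p$ and $u$ meets $\{h>0\}\subset H$, so $f(u)=f(p)$. Hence $f$ is constant on $\{h<0\}$. A point of $G$ where $h=0$ lies on a line meeting both $\{h<0\}$ and $\{h>0\}$, so $f$ is constant on $G$. Thus $f(\operatorname{ri}\Delta)$ consists of two points. □

We say that $C$ is *intrinsically open* if every nondegenerate segment in $C$ can be prolonged in $C$ beyond both endpoints. The construction of the denominator in the next proof follows an idea of Páles [10].

**Lemma 1.6.** *A ql operator with noncollinear range on an intrinsically open convex set is linear-fractional.*

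**Proof.** Suppose that $x,y,z\in C$ have noncollinear images. The triangle $\operatorname{co}\{x,y,z\}$ lies in the relative interior of a slightly larger triangle in $C$. By Lemma 1.5, $f$ is linear-fractional on $\operatorname{co}\{x,y,z\}$. It is injective there, since the images of the vertices are affinely independent.

Every pair $x,y$ with $f(x)\ne f(y)$ belongs to such a triple. So there is a unique $r(x,y)>0$ with

$$f\Big(\frac{x+y}2\Big)=\frac{f(x)+r(x,y)f(y)}{1+r(x,y)}.$$

By (1.2), $r(y,x)=1/r(x,y)$, and

$$r(x,y)\,r(y,z)=r(x,z)\tag{1.4}$$

when the three images are not collinear. If they are distinct and collinear, take $w$ with $f(w)$ off their line. Then $r(x,y)=r(w,y)/r(w,x)$, and similarly for the other pairs, so (1.4) holds again.

Fix $a,b,c$ with distinct images, and set $\alpha(a)=1$, $\alpha(b)=r(a,b)$, $\alpha(c)=r(a,c)$. For $x\in C$ let $\alpha(x)=\alpha(w)r(w,x)$, where $w\in\{a,b,c\}$ and $f(w)\ne f(x)$. By (1.4) this does not depend on $w$. If $f(x)\ne f(y)$, one $w$ serves for both points, and so $r(x,y)=\alpha(y)/\alpha(x)$.

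On each of the triangles above, $\alpha$ is therefore proportional to the denominator of $f$. Extend $F=(\alpha f,\alpha)$ to $\widehat C$ by $F(tx)=tF(x)$. We obtain $F(x+y)=F(x)+F(y)$ whenever $f(x)\neq f(y)$.

If $f(x)=f(y)$, choose $z$ with a different image. Then $f(x+y)\ne f(z)$ and $f(y+z)\ne f(x)$, so

$$F(x+y)+F(z)=F(x+y+z)=F(x)+F(y)+F(z).$$

Thus $F$ is additive and positively homogeneous on $\widehat C$, and it extends to a linear map. □

## 2. A representation result

Our main theorem places no restriction on the convex set or on the operator.

**Theorem 2.1.** *Let $U,W$ be real linear spaces and $C\subset U$ nonempty and convex. An operator $f:C\to W$ is of type ql if and only if there exist a layering of $C$ and elementary maps $\psi_\Lambda:Q_\Lambda\to W$ such that, for every layer $\Lambda$,*

$$f=\psi_\Lambda\circ\pi_\Lambda\quad\text{on }\operatorname{co}\Lambda .\tag{2.1}$$

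*The layers with noncollinear image are convex and are uniquely determined by $f$.*

**Proof.** Suppose that (2.1) holds. Let $x\preceq y$, and let $\Lambda$ be the layer of $y$. If $x\in\Lambda$, then $f([x,y])\subset[f(x),f(y)]$, because $\pi_\Lambda$ is linear and $\psi_\Lambda$ is of type ql. If $x\prec y$, then $(x,y]\subset\Lambda$ by (1.3), and $\pi_\Lambda((1-t)x+ty)=t\pi_\Lambda(y)$. Hence

$$x\prec y\quad\Longrightarrow\quad f\equiv f(y)\ \text{ on }(x,y].\tag{2.2}$$

So $f$ is of type ql.

Conversely, let $f$ be of type ql. In steps (i)–(iii) we construct a layering in which every layer $\Lambda$ has the following properties:

(P1) $f(y)=f(y')$ whenever $y,y'\in\widehat{\operatorname{co}\Lambda}$ and $y-y'\in N_\Lambda$;

(P2) either $f(\Lambda)$ is collinear, or $\Lambda$ is convex and $f$ is linear-fractional on $\Lambda$.

We begin with a polytope $S\subset C$. We look for a flat $D\ne S$ of $S$ such that $\Lambda=S\setminus D$ satisfies (P1) and (P2) with $N_\Lambda=\operatorname{span}\widehat D$.

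(i) *Suppose that $f(\operatorname{ri}S)$ is not collinear.* By Lemma 1.6, $f=A/\alpha$ on $\operatorname{ri}S$, and then $\alpha\ge0$ on $S$. For $x\in S$, $y\in\operatorname{ri}S$ and $t>0$,

$$\frac{Ax+tAy}{\alpha(x)+t\alpha(y)}=f(x+ty)\in[f(x),f(y)].$$

Let $t\to0$. If $\alpha(x)=0$, boundedness of the segment gives $Ax=0$. If $\alpha(x)>0$, then $w=Ax/\alpha(x)$ belongs to $[f(x),f(y)]$ for every $y\in\operatorname{ri}S$. This forces $w=f(x)$, since otherwise $f(\operatorname{ri}S)$ would lie on the line through $w$ and $f(x)$.

Take $D=\{x\in S\mid\alpha(x)=0\}$. The set $S\setminus D$ is convex, $f=A/\alpha$ on it, and $A$ and $\alpha$ vanish on $\operatorname{span}\widehat D$. This gives (P1) and (P2).

(ii) *Suppose that $f(\operatorname{ri}S)$ is collinear.* If $f$ is constant on $S$, take $D=\emptyset$. Assume that it is not. For a line $\ell\subset W$ put

$$E_\ell=\{x\in\widehat S\mid f(x)\notin\ell\}.$$

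If $G\subset\widehat S$ satisfies $f(G)\subset\ell$ and $G+E_\ell\subset G$, then

$$f(y)=f(y')\quad\text{for }y,y'\in G\text{ with }y-y'\in\operatorname{span}E_\ell .\tag{2.3}$$

Indeed, for $e\in E_\ell$ we have $f(y+e)\in[f(y),f(e)]\cap\ell=\{f(y)\}$. The condition on $y-y'$ means that $y+\sum e_i=y'+\sum e_j'$ for finitely many $e_i,e'_j\in E_\ell$, and (2.3) follows by iteration.

We claim that there is a line $\ell$ with $\operatorname{span}E_\ell\ne\operatorname{span}\widehat S$. If $f$ is not constant on $\operatorname{ri}S$, let $\ell$ be the line containing $f(\operatorname{ri}S)$. The claim then follows from (2.3) with $G=\widehat{\operatorname{ri}S}$.

If $f\equiv m$ on $\operatorname{ri}S$, choose $x\in S$ with $f(x)\ne m$ such that the smallest face $F$ of $S$ containing $x$ has the largest possible dimension. Then $F\ne S$. For $y\in S\setminus F$, the smallest face containing $(x+y)/2$ strictly contains $F$. Hence

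$$m=f\Big(\frac{x+y}{2}\Big)\in[f(x),f(y)].$$

So $f(y)$ lies on the line $\ell$ through $m$ and $f(x)$. Thus $E_\ell\subset\widehat F$, which proves the claim.

Now let $D=S\cap\operatorname{span}E_\ell$ and $\Lambda=S\setminus D$. Then $D$ is a flat of $S$, $D\ne S$, and $\operatorname{span}\widehat D=\operatorname{span}E_\ell$. By Lemma 1.4, $f(\operatorname{co}\Lambda)\subset\ell$, which gives (P2). Since $\widehat\Lambda+E_\ell\subset\widehat\Lambda$, we may apply (2.3) to $G=\widehat{\operatorname{co}\Lambda}$, which gives (P1).

(iii) *Passage to $C$.* The flat $D$ is empty or is a polytope of smaller dimension than $S$. Repeating the construction gives flats $S=D_0\supsetneq D_1\supsetneq\dots\supsetneq D_r=\emptyset$. The differences $D_i\setminus D_{i+1}$, listed from top to bottom, define a layering $\preceq_S$ of $S$ satisfying (P1) and (P2).

On the set of all polytopes in $C$, the families $\{S\mid x\in S\}$, $x\in C$, have the finite intersection property. Take an ultrafilter containing them, and say that a statement holds for *almost all* $S$ if it holds on a member of this ultrafilter. Define

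$$x\preceq y\quad\Longleftrightarrow\quad x\preceq_Sy\ \text{ for almost all }S.$$

This is a total preorder. On any given finite subset of $C$ it agrees with $\preceq_S$ for almost all $S$.

If $z\in C$ is an affine combination of points $x_1,\dots,x_k\preceq y$, then $z\preceq_S y$ for almost all $S$. So $\preceq$ is a layering. Each instance of (P1) involves only finitely many points of $\Lambda$ and of $D_\Lambda$, so (P1) is inherited in the same way.

To check (P2), suppose that $x_1,x_2,x_3\in\Lambda$ have noncollinear images. Let $B\subset\Lambda$ be a finite set containing them. For almost all $S$, the set $B$ lies in one layer of $\preceq_S$. That layer is convex and $f$ is linear-fractional on it. Hence $\operatorname{co}B\subset\Lambda$, and $f$ is linear-fractional on $\operatorname{co}B$.

In particular, $\Lambda$ is convex. The denominators on the sets $\operatorname{co}B$, normalised by $\alpha(x_1)=1$, are unique, so they define a single positive function $\alpha$ on $\Lambda$. Both $\alpha$ and $\alpha f$ are affine on $\Lambda$, and hence extend to linear maps on $U\times\mathbb R$. This proves (P2).

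(iv) *The elementary maps.* By (P1) there is a map $\psi_\Lambda:Q_\Lambda\to W$ with $f=\psi_\Lambda\circ\pi_\Lambda$ on $\widehat{\operatorname{co}\Lambda}$. Lifting points of $Q_\Lambda$ shows that $\psi_\Lambda$ is of type ql and is invariant under positive scaling. If $f(\Lambda)$ is collinear, then $\psi_\Lambda$ has the form (E2) by Lemma 1.4.

Otherwise $\Lambda$ is convex and $f=A/\alpha$ on $\Lambda$. For $x\in D_\Lambda$ and $y\in\Lambda$, (1.3) and (P1) give $f(y+x)=f(y)$, that is, $Ax=\alpha(x)f(y)$. As $f$ is not constant on $\Lambda$, we get $\alpha(x)=0$ and $Ax=0$. So $A$ and $\alpha$ pass to the quotient, and $\psi_\Lambda$ has the form (E1).

(v) *Uniqueness.* In any representation, a layer $\Lambda$ with noncollinear image carries a map of the form (E1). So $0\notin Q_\Lambda$ and $\Lambda$ is convex.

If $x,y\in\Lambda$ and $f(x)\ne f(y)$, then $f$ is injective on $[x,y]$. By (2.2), $x$ and $y$ lie in the same layer of any other representation. Points of $\Lambda$ with equal images are linked through a third point. So $\Lambda$ is contained in a layer of the other representation, and by symmetry it equals that layer. □

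**Remark 2.2.** The theorem is also a construction. Choose any layering and any elementary maps, and define $f=\psi_\Lambda\circ\pi_\Lambda$ on each $\Lambda$. If all layers are convex, then $f$ is of type ql with no further condition. For a nonconvex layer, (2.1) adds just one compatibility condition: $f$ must equal $\psi_\Lambda(0)$ on $(\operatorname{co}\Lambda)\setminus\Lambda$.

**Remark 2.3.** Every nonempty linearly ordered set occurs as the set of layers. Let $I$ be a totally preordered set and $C$ the set of finitely supported probability vectors on $I$. Choose $c_i>0$ and $w_i\in W$, let $M(x)$ be the set of highest indices in the support of $x$, and put

$$f(x)=\frac{\sum_{i\in M(x)}c_ix_iw_i}{\sum_{i\in M(x)}c_ix_i}.$$

This operator is of type ql, with one layer for each equivalence class of $I$. If the $w_i$ in each class are not collinear, these layers are forced. In particular, there need not be a top layer. Averages over top-ranked elements also arise in the theory of aggregation rules on finite sets [3].

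**Remark 2.4.** Nonconvex layers cannot be avoided. The following is [6, Example 3.3] in other coordinates. On $C=\{(s,t)\mid |s|+|t|\le1\}$ let

$$f(s,t)=\begin{cases}(0,\operatorname{sign}t)&\text{for }|s|<1,\\ (s,0)&\text{for }|s|=1.\end{cases}$$

It is represented by the lower layer $\{t=0\}$ and the upper layer $\{t\ne0\}$.

Suppose that some representation had a convex top layer. The flat below it would then miss the interior of $C$. As $f$ has finite range, the image of the top layer is collinear, so it would lie on the vertical axis. The lower flat would therefore contain $(\pm1,0)$, and hence the origin, a contradiction.

Under mild assumptions there is only one layer. Continuity on segments needs no topology on $W$ here, since each segment is mapped into a line.

**Corollary 2.5.** *Let $f:C\to W$ be of type ql with noncollinear range.*

(i) *If $f$ is continuous on segments, or is constant on no nondegenerate segment, then $f$ is linear-fractional.*

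(ii) *If $C=U$, then $f$ is affine.*

**Proof.** (i) Under the first assumption, (2.2) gives $f(x)=f(y)$ whenever $x\prec y$, so $f$ would be constant if there were two layers. Under the second, (2.2) excludes $x\prec y$ directly. Hence $C$ is a single layer, and its map has the form (E1).

(ii) This follows from Lemma 1.6, since a positive affine function on $U$ is constant. □

We next describe the ranges in finite dimensions. A *cross* is a five-point set $\{m,a,a',b,b'\}$ with $(a,a')\cap(b,b')=\{m\}$. A *block* is one of the following sets:

- a point, of weight $1$;
- a collinear set with more than one point, of weight $2$;
- a convex set of dimension $d\ge2$, of weight $d+1$;
- a cross, of weight $3$.

**Theorem 2.6.** *The range of a ql operator on an $n$-dimensional convex set is a union of blocks of total weight at most $n+1$. Conversely, every union of convex blocks and crosses of total weight $n+1$ is the range of a ql operator on some $n$-dimensional convex set.*

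**Proof.** We use induction on $n$, starting with the empty set, of dimension $-1$. It suffices to find a flat $H\ne C$ such that $f(C\setminus H)$ is a union of blocks of total weight at most $n-\dim H$.

Apply Theorem 2.1. There are finitely many layers, because strictly increasing flats have strictly increasing dimensions. Let $\Lambda$ be the top layer, $D=C\setminus\Lambda$ and $k=n-\dim D=\dim Q_\Lambda$.

If $f(\Lambda)$ is not collinear, it is a convex set of dimension at most $k-1$. If it is collinear and $k\ge2$, it is a block of weight at most $k$. If $Q_\Lambda$ is a half-line, it is a point. In these cases take $H=D$.

It remains to consider the case where $Q_\Lambda$ is a whole line. Then $f(\Lambda)=\{b,b'\}$, $m=\psi_\Lambda(0)\in[b,b']$, and there is a point $z\in D\cap\operatorname{co}\Lambda$. Every $y\in\operatorname{ri}D$ can be written as $\varepsilon z+e$ with $\varepsilon>0$ and $e\in\widehat D$. By (1.3), $y\in\operatorname{co}\Lambda$. Hence $f\equiv m$ on $\operatorname{ri}D$.

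Let $\Lambda'$ be the next layer, $D'=D\setminus\Lambda'$, $Q'=Q_{\Lambda'}$ and $k'=\dim Q'$, so that $n-\dim D'=k'+1$. Since $\operatorname{ri}Q'=\pi_{\Lambda'}(\widehat{\operatorname{ri}D})$, the map $\psi_{\Lambda'}$ equals $m$ at every nonzero point of $\operatorname{ri}Q'$. If it has the form (E1), it is therefore constant. So $f(\Lambda')$ is collinear in all cases.

If $k'\ge3$, the two collinear sets $f(\Lambda)$ and $f(\Lambda')$ have total weight at most $4$. If $k'=1$, then $f(\Lambda\cup\Lambda')=\{b,m,b'\}$ has weight at most $2$. In both cases take $H=D'$.

Let $k'=2$. Apart from $0$, the set $Q'\setminus\operatorname{ri}Q'$ consists of at most two rays. If these are two opposite rays, let $H$ consist of the points of $D$ that $\pi_{\Lambda'}$ maps into their line. Then $\dim H\le n-2$ and $f(C\setminus H)=\{b,m,b'\}$, as required.

Otherwise let $a,a'$ be the values of $\psi_{\Lambda'}$ on the two rays, using $m$ for a missing ray. When both rays are present their sum lies in $\operatorname{ri}Q'$, so $m\in[a,a']$ in every case. Thus $f(\Lambda\cup\Lambda')=\{m,a,a',b,b'\}$ is a cross, or is the union of a collinear set and a point. Its weight is at most $3$, and we take $H=D'$.

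For the converse, a convex block is the range of the identity on itself. A cross is the range of the operator in Remark 2.4 with its values relabelled. So the $i$th block is the range of a ql operator $f_i$ on a convex set $C_i$, where $\dim C_i+1$ is the weight of the block.

Place the $C_i$ in affinely independent position and let $C$ be their convex hull, which has dimension $n$. For a convex combination $x=\sum t_ix_i$ with $x_i\in C_i$, put $f(x)=f_j(x_j)$, where $j=j(x)$ is the largest index with $t_j>0$. If $j(x)<j(y)$, then $f$ is constant on $(x,y]$. If $j(x)=j(y)=j$, the $j$th component of each point of $[x,y]$ lies in $[x_j,y_j]$. So $f$ is of type ql, and it has the required range. □

For $n=2$ this is the trichotomy of [6, Theorem 3.4].

## 3. Consequences for variational-like inequalities

The existence theorem in [5] relaxes two classical assumptions on $\eta$. Affinity in the first variable becomes the ql property on $X$. Continuity in the second variable becomes the following condition, labelled (H6) there:

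(H) for each polytope $S\subset K$ and $z,x\in S$, some $z'\in S$ satisfies $\eta(z',x_i)\to\eta(z,x)$ for all nets $x_i\to x$ in $S$.

The next theorem shows that both relaxations have an effect only at points $x$ for which $\eta(K,x)$ is collinear.

**Theorem 3.1.** *Let $K$ be a convex subset of a Banach space $X$, let $\eta:K\times K\to X$ be of type ql in the first variable, and let $x\in K$ be such that $\eta(K,x)$ is not collinear.*

(i) *If $\eta(\cdot,x)$ is continuous on segments, there is a positive affine function $\alpha_x$ on $K$ such that $\alpha_x(\cdot)\eta(\cdot,x)$ is affine. If also $\eta(x,x)=0$, there is a linear map $L_x$, not necessarily continuous, such that for every $T$ the point $x$ solves (1.1) if and only if*

$$\sup_{x^*\in T(x)}\langle x^*,L_x(y-x)\rangle\ge0\quad\text{for all }y\in K.$$

(ii) *If $\eta$ is defined and of type ql in the first variable on $X\times X$, then $\eta(\cdot,x)$ is affine. If also* (H) *holds, then for every $z\in K$ the restriction of $\eta(z,\cdot)$ to any polytope in $K$ containing $x$ is continuous at $x$.*

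**Proof.** (i) Corollary 2.5(i) provides $\alpha_x$. An affine map vanishing at $x$ has the form $y\mapsto L_x(y-x)$, and the factor $\alpha_x(y)>0$ does not change the sign in (1.1).

(ii) The map $g=\eta(\cdot,x)$ is affine by Corollary 2.5(ii). Let $S\subset K$ be a polytope containing $x$.

Suppose first that $g(z)\ne g(x)$. For small $\delta>0$ the polytope $S_\delta=x+\delta(S-x)$ is a neighbourhood of $x$ in $S$, and $g(z)\notin g(S_\delta)$. Then $z$ is the only point of $\operatorname{co}(S_\delta\cup\{z\})$ at which $g$ takes the value $g(z)$. Apply (H) to this polytope. The constant net shows that $g(z')=g(z)$, so $z'=z$. This is the asserted continuity.

Suppose now that $g(z)=g(x)$. Choose $y_1,y_2\in K$ such that $g(y_1)-g(x)$ and $g(y_2)-g(x)$ are linearly independent, and put $m_j=(z+y_j)/2$. The first case applies to $y_j$ and to $m_j$. For $u\in S$ near $x$, preservation of collinearity gives

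$$\eta(z,u)=\eta(y_j,u)+s_j(u)\big(\eta(m_j,u)-\eta(y_j,u)\big),\qquad j=1,2,$$

with real numbers $s_j(u)$. As $u\to x$, the two direction vectors tend to the independent vectors $(g(x)-g(y_j))/2$. Equating the right-hand sides therefore gives $s_j(u)\to2$. Hence $\eta(z,u)\to g(x)=\eta(z,x)$. □

In [5, Theorem 2.5], injectivity of the kernel is used to pass from a Minty inequality to a Stampacchia inequality. For general variational inequalities with a single-valued operator, Corollary 2.5 gives existence without it.

**Theorem 3.2.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$. Suppose that:*

(C1) *$a:K\to X$ is of type ql and is continuous from the norm to the weak topology;*

(C2) *$T:K\to X^*$ is weakly\* continuous on segments;*

(C3) *for $x,y\in K$, $\langle T(x),a(y)-a(x)\rangle\ge0$ implies $\langle T(y),a(y)-a(x)\rangle\ge0$.*

*Then there is $x\in K$ with $\langle T(x),a(y)-a(x)\rangle\ge0$ for all $y\in K$.*

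**Proof.** For $x^*\in X^*$, the sublevel and superlevel sets of $\langle x^*,a(\cdot)\rangle$ are closed and convex. So $a$ is weakly continuous.

If $a(K)$ is collinear, write $a=p+\varphi e$ with $\varphi$ weakly continuous. Any zero of $\langle T(\cdot),e\rangle$ is a solution. If there is none, this function has constant sign by (C2), and a minimiser or a maximiser of $\varphi$ is a solution.

Otherwise $a$ is linear-fractional by Corollary 2.5. The sets

$$\Gamma(y)=\{x\in K\mid\langle T(y),a(y)-a(x)\rangle\ge0\}$$

are weakly compact. If $x\in\operatorname{co}\{y_1,\dots,y_k\}$, Lemma 1.4 gives $\langle T(x),a(y_i)-a(x)\rangle\ge0$ for some $i$, and then $x\in\Gamma(y_i)$ by (C3). Fan's lemma [2] states that compact sets with this covering property in a Hausdorff topological vector space have a common point. Let $x$ be such a point.

For $y\in K$ and $y_t=(1-t)x+ty$ with $0<t\le1$, formula (1.2) gives $a(y_t)-a(x)=\lambda_t(a(y)-a(x))$ with $\lambda_t>0$. Since $x\in\Gamma(y_t)$, we get $\langle T(y_t),a(y)-a(x)\rangle\ge0$. Letting $t\to0$ and using (C2) completes the proof. □

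## References

[1] S. Artstein-Avidan, D. Florentin and V. Milman, 'Order isomorphisms on convex functions in windows', in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, 2050 (Springer, Heidelberg, 2012), 61–122.

[2] K. Fan, 'A generalization of Tychonoff's fixed point theorem', *Math. Ann.* **142** (1961), 305–310.

[3] H. Hamze Bajgiran and H. Owhadi, 'Aggregation of models, choices, beliefs, and preferences', Preprint, 2021.

[4] M. Hausner and J. G. Wendel, 'Ordered vector spaces', *Proc. Amer. Math. Soc.* **3** (1952), 977–982.

[5] D. Inoan, 'An existence result for a variational-like inequality', *Bull. Aust. Math. Soc.* **90** (2014), 319–326.

[6] W. Kubiś, J. Morawiec and T. Zürcher, 'Monotone mappings and lines', Preprint, 2020, arXiv:2004.14301.

[7] S. László, 'Some existence results of solutions for general variational inequalities', *J. Optim. Theory Appl.* **150** (2011), 425–443.

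[8] J. Noor and Y. Yang, 'Belief updating without complete trust', Preprint, 2026, arXiv:2609.04622.

[9] M. A. Noor, 'General variational inequalities', *Appl. Math. Lett.* **1** (1988), 119–121.

[10] Zs. Páles, 'Characterization of segment and convexity preserving maps', Preprint, 2012, arXiv:1212.1268.

[11] J. Parida, M. Sahoo and A. Kumar, 'A variational-like inequality problem', *Bull. Aust. Math. Soc.* **39** (1989), 225–231.
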